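# When Is TRAK's Linearization Accurate? Sharp Error Rates for Data Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

TRAK estimates the influence of a training point by linearizing the model, projecting its gradients, and applying an approximate leave-one-out (ALO) formula. Tong, Zou, Ghosh and Maleki bounded the linearization error by the size of the influence itself, and argued from simulations that this order is sharp. We show that in their setting, with three mild technical additions, the error is smaller by a factor $\sqrt{d/n}$. Here $d$ is the number of parameters and $n$ is the sample size.

For a class of well-specified models that includes nonconvex neural networks, we then find the sharp rates up to logarithms: $d/n^{3/2}$ at an independent test point, and $d/n^{3/2}+d^2/n^2$ for self-influence. For tanh networks, linearization consequently preserves the exact ordered list of the most influential points. With a ridge penalty, our first-order analysis of all three steps allows $d>n$ and depends only on an effective dimension. Finally, we show that TRAK's label-dependent multi-class output causes an error of constant relative size, which explains the earlier simulations.

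## 1 Introduction

### 1.1 Related work and contributions

Data attribution asks how much each training point contributed to a prediction. The reference answer is the leave-one-out influence (Koh and Liang, 2017), which costs one retraining per point. TRAK (Park et al., 2023) avoids retraining through linearization, random projection and ALO.

Tong, Zou, Ghosh and Maleki (2026), cited below as TZGM, analyzed these steps when the true parameter satisfies $\|\beta^*\|^2\le n^{1-\epsilon}$. Their Theorems 2.6 and 2.9 bound the linearization error by $O(\|\beta^*\|^2/n)$ for self-influence and by $O(\|\beta^*\|/n^{1-\epsilon})$ at an independent test point. These match their bounds on the influence itself, and their Remark 2.7 describes the first as sharp. They conclude that linearization keeps the gap between strong and weak influences, but not their values or exact ranks. They leave the regime $d>n$ open.

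Other precise results mainly concern the remaining two steps. Rahnama Rad and Maleki (2020), Rubinstein and Hopkins (2026) and Cui (2026) obtain high-dimensional leave-one-out results for linear predictors, where there is no linearization error. Fisher et al. (2023) compare empirical and population influence functions for convex losses, using an effective dimension. Hu et al. (2026) and Seth et al. (2026) study projection.

Linearization amounts to dropping the residual-weighted part of the Hessian. Bae et al. (2022) study linearization errors empirically. Lev and Wilson (2024) bound the effect of the dropped term through the sum of the absolute residuals, which is not small when labels are noisy. It is classical that this term has mean zero at the true parameter (see Martens, 2020). St. Laurent and Cook (1993) relate it to leverage and to curvature in the sense of Efron (1975) and Bates and Watts (1980). We build on these ideas to obtain sharp rates for actual retraining, in growing dimension and uniformly over the training set.

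**Scope of our contributions.** The effective dimension $r\le d$ defined below may be as large as $n/\mathrm{polylog}(n)$. With a ridge penalty, $d$ is unrestricted. We do not treat $r\asymp n$. Our network example has fixed width and is trained within one basin of constant radius.

**Positive result:** For well-specified models the relative linearization error tends to zero, and we determine its rate. For tanh networks, the top $(n/d)^{1/4}/\mathrm{polylog}(n)$ training points are recovered in the correct order before projection.

**Negative result:** A constant relative error can remain when the population Hessian and Gauss–Newton matrices differ. TRAK's multi-class output creates such a difference. For $K$ classes and zero signal, it inflates self-influence by the factor $K-1$.

### 1.2 TRAK influence function

Let $\mathcal D=\{z_1,\dots,z_n\}$ and $z_{\rm new}$ be i.i.d. copies of $z=(y,x)$. The model has a scalar output $f(z,\beta)$ with $\beta\in\mathbb R^d$. Usually $f$ depends on $z$ only through $x$. The loss $\ell(y,t)$ is convex in $t$, and dots denote derivatives in $t$. For a matrix $\Lambda\succeq0$, set
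$$\mathcal L(\beta)=\frac1n\sum_{j=1}^n\ell(y_j,f(z_j,\beta))+\frac12\beta^\top\Lambda\beta .$$
Let $\mathcal L_{/i}$ be the same expression without the $i$th summand. Let $\hat\beta$ and $\hat\beta_{/i}$ minimize $\mathcal L$ and $\mathcal L_{/i}$ over a set $\Theta$, with $\hat\beta_{/i}$ chosen measurably without using $z_i$. The true influence is
$$\mathcal I^{\rm True}(z_i,z)=f(z,\hat\beta_{/i})-f(z,\hat\beta).$$
Write $g_z=\nabla f(z,\hat\beta)$, $g_j=g_{z_j}$, $\hat f_j=f(z_j,\hat\beta)$, $\dot\ell_j=\dot\ell(y_j,\hat f_j)$ and $\ddot\ell_j=\ddot\ell(y_j,\hat f_j)$.

**Step 1: Linearization.** The linearized full-data problem is solved by $\hat\beta$. The linearized leave-one-out displacement $\breve\Delta_i$ minimizes
$$Q_i(v)=\frac1n\sum_{j\ne i}\ell(y_j,\hat f_j+g_j^\top v)+\frac12(\hat\beta+v)^\top\Lambda(\hat\beta+v)$$
over $\mathbb R^d$. We set $\mathcal I^{\rm Linear}(z_i,z)=g_z^\top\breve\Delta_i$.

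**Step 2: Random projection.** Each gradient $g$ is replaced by $S^\top g$, where $S\in\mathbb R^{d\times k}$ has rank $k$ and is independent of the data.

**Step 3: ALO.** With $\hat J_i=\frac1n\sum_{j\ne i}\ddot\ell_jg_jg_j^\top+\Lambda$, define
$$\mathcal I^{\rm TRAK}(z_i,z)=\frac{\dot\ell_i}{n}\,g_z^\top S(S^\top\hat J_iS)^{-1}S^\top g_i .$$
We write $\mathcal I^{\rm ALO}$ for the case $S=I$. By the Sherman–Morrison identity, these are the scores studied in TZGM.

## 2 Main theoretical contributions

### 2.1 Our theoretical framework

All objects may depend on $n$. We write $X\lesssim a$, or $X=\tilde O(a)$, if with probability tending to one $|X|\le(\log n)^Ca$ simultaneously for all sample indices. The constant $C$ depends only on the constants in the assumptions.

Our first set of conditions allows a direct comparison with TZGM.

**Assumption 2.1 (Small curvature).** Let $\Lambda=0$ and $\Theta=\mathbb R^d$, and let $f=f(x,\beta)$ and $\ell$ be twice continuously differentiable in $\beta$ and $t$. Let $B=\|\beta^*\|^2\in[1,n^{1-\epsilon}]$ for a fixed $\epsilon>0$, and let $P$ be a fixed power of $\log n$. Let $\mathcal T_i$ be the triangle with vertices $\beta^*,\hat\beta,\hat\beta_{/i}$. Conditions (S2)–(S4) are required with probability tending to one.

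- **(S1)** The score $s=\dot\ell(y,f(x,\beta^*))$ satisfies $\mathbb E[s\mid x]=0$ and $\mathbb E[s^2\mid x]\le P$. The vector $\sqrt B\,\nabla f(x,\beta^*)$ has bounded sub-Gaussian norm.
- **(S2)** For all $\beta\in\bigcup_i\mathcal T_i$ and $x\in\{x_1,\dots,x_n,x_{\rm new}\}$, we have $\|\nabla f\|\le P$, $\|\nabla^2f\|\le C/B$ and $\nabla^2\mathcal L\succeq(c/B)I$. The eigenvalues of $\frac1n\sum_jg_jg_j^\top$ lie in $[c/B,C/B]$.
- **(S3)** For all $i$ and all $t$ within $1/P$ of $f(x_i,\mathcal T_i)$, we have $|\dot\ell(y_i,t)|\le P$ and $1/P\le\ddot\ell(y_i,t)\le P$.
- **(S4)** We have $\|\nabla^2f(x_j,\beta)\|\le n^C$ for all $j$ and all $\|\beta-\beta^*\|\le\sqrt B$.

These conditions come from the likelihood model and Assumptions B.2–B.6 of TZGM, with sub-Gaussianity in the form their proofs use. There are three additions: the variance bound in (S1), the margin $1/P$ in (S3), and the polynomial bound (S4). We do not need their Lipschitz conditions on $\ddot\ell$.

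The bound $\|\nabla^2f\|\le C/B$ is restrictive. For a nonlinear neuron with $p$ inputs, $\nabla^2f$ contains a multiple of $xx^\top$, which exceeds this bound by a factor of order $p$. Our second set of conditions allows such curvature. Define
$$J_z(\beta)=\ddot\ell\;\nabla f\,\nabla f^\top,\qquad R_z(\beta)=\dot\ell\;\nabla^2f ,$$
with all factors evaluated at $(z,\beta)$. At the population minimizer $\beta^\circ$, put
$$J=\mathbb EJ_z(\beta^\circ)+\Lambda,\qquad R=\mathbb ER_z(\beta^\circ),\qquad H=J+R,$$
and write $s=\dot\ell(y,f(z,\beta^\circ))$ and $g_z^\circ=\nabla f(z,\beta^\circ)$.

**Assumption 2.2 (General curvature).** For a constant $A\ge1$, the following hold after a deterministic invertible linear change of parameters.

- **(A1)** The set $\Theta$ is compact and convex, and lies between the balls of radii $1/A$ and $A$ around $\beta^\circ$. On $\Theta$, $\mathbb E\mathcal L(\beta)-\mathbb E\mathcal L(\beta^\circ)\ge\|\beta-\beta^\circ\|^2/A$. Also $J\succeq I/A$.
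- **(A2)** The map $f(z,\cdot)$ is $C^4$. There are matrices $M_z\succeq0$ such that, with $|u|_z=(u^\top M_zu)^{1/2}$,
$$|\nabla^qf(z,\beta)[u_1,\dots,u_q]|\le A\,|u_1|_z\cdots|u_q|_z\qquad(\beta\in\Theta,\ 1\le q\le4).$$
There is a deterministic $0\preceq\Gamma\preceq I$ such that $\mathbb E\exp(|u|_z^2/A)\le2$ whenever $u^\top\Gamma u\le1$.
- **(A3)** The loss is $C^3$. Within distance $1$ of $f(z,\Theta)$, its first three derivatives are bounded by a variable $V_z$ with $\|V_z\|_{L^q}\le(Aq)^A$ for all $q\ge1$.
- **(A4)** The *effective dimension* $r=\max(1,\operatorname{tr}\Gamma)$ is at most $n/(\log n)^{C_0}$, for a sufficiently large $C_0=C_0(A)$.

We call the model *well specified* if $\Lambda=0$, $f$ does not depend on $y$, and $\mathbb E[s\mid x]=0$. Appendix A.4 verifies (A1)–(A3) for three examples. In each, $\Theta$ is a ball of small constant radius around the true parameter, in the stated coordinates. We always assume (A4).

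**Example 2.3 (Neural network).** Let $f=\nu^\top\tanh(Wx)$ have fixed width $h$, and let $x\sim N(0,\Sigma)$ in $\mathbb R^p$ with $\Sigma\succ0$ arbitrary. The vector $\nu^*$ is fixed with nonzero entries, and $\Psi=W^*\Sigma W^{*\top}\succ0$ is fixed. The labels follow the unit-variance Gaussian model or the logistic model, and $\ell$ is the negative log-likelihood.

Use the penalty $\frac\lambda2(\|W\|_F^2+\|\nu\|^2)$ with $0\le\lambda\le1$, and the coordinates $\beta=(W(\Sigma+\lambda I)^{1/2},\nu)$. Suppose that $b^2=\lambda(\|W^*\|_F^2+\|\nu^*\|^2)$ is below a small constant. Then
$$r=h+h\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big),\qquad\|R\|\le Cb .$$
For $\lambda=0$, the model is well specified and $r=d$.

**Example 2.4 (Paraboloid).** Let $x\sim N(0,I_d)$ and $f=x^\top(\beta-\beta^*)+\frac12\|\beta-\beta^*\|^2$, with logistic labels, logistic loss and $\Lambda=0$. The model is well specified and $r=d$.

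**Example 2.5 (Multi-class output).** Consider unpenalized multinomial logistic regression with a fixed number $K\ge3$ of classes. The logits are $(Wx,0)$, $x\sim N(0,\Sigma)$ with $\Sigma\succ0$, and $\Psi=W^*\Sigma W^{*\top}$ is fixed. Take $\beta=W\Sigma^{1/2}$, so that $r=d$. With class probabilities $\pi$, TRAK uses $f=\log\frac{\pi_y}{1-\pi_y}$ and $\ell(t)=\log(1+e^{-t})$. This output depends on the label.

### 2.2 Theoretical results

#### 2.2.1 Overview of the results

Following TZGM, we consider the *correlated case* $z=z_i$ and the *independent case* $z=z_{\rm new}$. Under Assumption 2.2, put
$$\rho=\sqrt{r/n},\qquad \tau=\begin{cases}r/n,&z=z_i,\\ \sqrt r/n,&z=z_{\rm new}.\end{cases}$$
Statements about $(z_i,z)$ cover both cases. The linearization error is
$$\mathcal E(z_i,z)=\mathcal I^{\rm Linear}(z_i,z)-\mathcal I^{\rm True}(z_i,z).$$

**Table 1.** Orders for well-specified models with $\|\beta^*\|^2\asymp r=d$. Logarithms, and the $n^\epsilon$ factor of TZGM, are omitted.

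| Quantity | Correlated case | Independent case |
|---|---|---|
| True influence | $d/n$ | $\sqrt d/n$ |
| Bound on $\mathcal E$ in TZGM | $d/n$ | $\sqrt d/n$ |
| Theorem 2.7, under Assumption 2.1 | $(d/n)^{3/2}$ | $d/n^{3/2}$ |
| Theorem 2.8, under Assumption 2.2 (sharp) | $d/n^{3/2}+d^2/n^2$ | $d/n^{3/2}$ |

All proofs are in Appendix A.

#### 2.2.2 Size of influence

**Proposition 2.6.** Under Assumption 2.2,
$$\mathcal I^{\rm True}(z_i,z)=\frac{s_i}{n}\,g_z^{\circ\top}H^{-1}g_i^\circ+\tilde O(\rho\tau)=\tilde O(\tau).$$

In Example 2.3 with $r\to\infty$, the self-influence of a fixed point is $\Theta_p(r/n)$; see Appendix A.4. The separation found by TZGM therefore persists for $d>n$, with a ratio of at least $\sqrt r$ up to logarithms.

#### 2.2.3 Linearization step

We first improve Theorems 2.6 and 2.9 of TZGM in their setting. No third derivative of $f$ or $\ell$ is used.

**Theorem 2.7.** Under Assumption 2.1, we have $\sqrt{d/n}\lesssim n^{-\epsilon/2}$ and
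$$\max_i|\mathcal E(z_i,z_i)|\lesssim\frac{\|\beta^*\|^2}{n}\sqrt{\frac dn},\qquad \max_i|\mathcal E(z_i,z_{\rm new})|\lesssim\frac{\|\beta^*\|}{n}\sqrt{\frac dn}.$$

In particular, the order $\|\beta^*\|^2/n$ is not attained by any model satisfying Assumption 2.1.

Our main theorem expands the error. With derivatives evaluated at $\beta^\circ$, define
$$\chi(u,v)=\mathbb E\big[\ddot\ell\,(u^\top\nabla^2f\,v)\,g^\circ\big],\qquad \mathrm{II}_z(u,v)=u^\top\nabla^2f(z,\beta^\circ)v-g_z^{\circ\top}J^{-1}\chi(u,v).$$
For $\Lambda=0$, this is the part of the second derivative that is orthogonal to the gradient features, with weight $\ddot\ell$. It is the second fundamental form of the model. Write $u_z=J^{-1}g_z^\circ$ and $u_i=u_{z_i}$.

**Theorem 2.8.** Let Assumption 2.2 hold.

(a) In general,
$$\mathcal E(z_i,z)=\frac{s_i}{n}\,g_z^{\circ\top}(J^{-1}-H^{-1})g_i^\circ+\tilde O(\rho\tau)=\tilde O\big((\|R\|+\rho)\tau\big).$$

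(b) If the model is well specified, then
$$\mathcal E(z_i,z)=\frac{s_i}{n^2}\sum_{j\ne i}s_j\,\mathrm{II}_{z_j}(u_i,u_z)+\tilde O(\rho^2\tau).\tag{1}$$
Consequently,
$$\max_i|\mathcal E(z_i,z_i)|\lesssim\frac{r}{n^{3/2}}+\frac{r^2}{n^2},\qquad\max_i|\mathcal E(z_i,z_{\rm new})|\lesssim\frac r{n^{3/2}}.\tag{2}$$

The next theorem shows that every term in (2) is needed. For Example 2.3, let $\omega=W^*x$ and define
$$\alpha_l=\nu_l^*\tanh'(\omega_l),\quad\gamma_l=\nu_l^*\tanh''(\omega_l),\quad J_0=\mathbb E[\ddot\ell\,\alpha\alpha^\top],\quad a=J_0^{-1}\alpha .$$

**Theorem 2.9.** Let $d\to\infty$.

(a) In Example 2.3 with $\lambda=0$,
$$\frac{n^{3/2}}{p}\,\mathcal E(z_1,z_{\rm new})\ \Rightarrow\ s\sum_{l=1}^ha_la_l'Z_l .$$
Here $(s,a)$, $a'$ and $Z$ are independent, $a'$ has the law of $a$, and $Z\sim N(0,\mathbb E[s^2\gamma\gamma^\top])$. The limit is almost surely nonzero.

(b) In Example 2.4, there are variables $\zeta_n\Rightarrow N(0,1)$ such that
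$$\frac{\mathcal I^{\rm Linear}(z_1,z_1)}{\mathcal I^{\rm True}(z_1,z_1)}=1+\frac{2d}{n}+\frac{2\zeta_n}{\sqrt n}+o_p\Big(\frac dn+\frac1{\sqrt n}\Big).$$
Moreover, $|\mathcal I^{\rm True}(z_1,z_1)|=(2+o_p(1))\,d/n$.

These errors are small enough to preserve exact rankings.

**Corollary 2.10.** Consider Example 2.3 with $\lambda=0$. For a sufficiently large constant $C_1$, suppose that $d\ge(\log n)^{C_1}$ and $1\le m\le(n/d)^{1/4}/(\log n)^{C_1}$. With probability tending to one, $\mathcal I^{\rm True}$, $\mathcal I^{\rm Linear}$ and $\mathcal I^{\rm ALO}$ at $z_{\rm new}$ give the same $m$ highest-scoring training points, in the same order.

#### 2.2.4 ALO step

**Proposition 2.11.** Under Assumption 2.2,
$$|\mathcal I^{\rm ALO}(z_i,z)-\mathcal I^{\rm Linear}(z_i,z)|\lesssim\eta\tau,\qquad \eta=\frac{\sqrt r}{n}+\frac{r^2}{n^2}.$$

We do not claim that this bound is optimal. Since $\eta\le2\rho^2$, it shows that Theorem 2.8 also holds for $\mathcal I^{\rm ALO}-\mathcal I^{\rm True}$.

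#### 2.2.5 Projection step

The score depends only on the column space of $S$. We may therefore take orthonormal columns in the coordinates of Assumption 2.2. Put $\Gamma_S=S^\top\Gamma S$ and
$$\sigma_S=\begin{cases}(\operatorname{tr}\Gamma_S)^{1/2},&z=z_i,\\ \|\Gamma_S\|^{1/2},&z=z_{\rm new},\end{cases}\qquad\tau_S=\frac{\sigma_S(\operatorname{tr}\Gamma_S)^{1/2}}{n}.$$

**Proposition 2.12.** Under Assumption 2.2,
$$\mathcal I^{\rm TRAK}(z_i,z)=\frac{s_i}{n}\,g_z^{\circ\top}S(S^\top JS)^{-1}S^\top g_i^\circ+\tilde O(\rho\tau_S)=\tilde O(\tau_S).$$

When $\Gamma=I$, the two values of $\tau_S$ are $k/n$ and $\sqrt k/n$. These are the projected orders in TZGM for $\|\beta^*\|^2\asymp d$.

### 2.3 Discussion of our theoretical results

In a well-specified model, projection is the only step of TRAK that changes the scores at leading order. Relative to $\tau$, linearization and ALO together cost $\sqrt{r/n}$ at an independent point and $n^{-1/2}+r/n$ for self-influence, up to logarithms.

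With a ridge penalty, the bound in Example 2.3 becomes $\tilde O(b+\rho)$ relative to $\tau$. For instance, suppose that $\Sigma$ has eigenvalues $j^{-2}$, $\|W^*\|_F=O(1)$ and $\lambda=n^{-2/3}$. The relative bound is then $\tilde O(n^{-1/3})$, however large $d$ is.

## 3 The multi-class simulations revisited

The evidence for sharpness in TZGM comes from the model in Example 2.5. There the score $s=-(1-\pi_y)$ is always negative, so the residual terms cannot cancel. Restrict vectors to their first $K-1$ coordinates and define, at the true parameter,
$$\alpha=\frac{e_y-\pi}{1-\pi_y},\quad J_0=\mathbb E[\pi_y(1-\pi_y)\alpha\alpha^\top],\quad H_0=\mathbb E[\operatorname{diag}(\pi)-\pi\pi^\top].$$

**Proposition 3.1.** In Example 2.5 with $p\to\infty$, we have $H_0\succ J_0\succ0$ and
$$\frac{\mathcal I^{\rm Linear}(z_1,z_1)}{\mathcal I^{\rm True}(z_1,z_1)}\ \Rightarrow\ \frac{\alpha^\top J_0^{-1}\alpha}{\alpha^\top H_0^{-1}\alpha}>1 .$$
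If $W^*=0$, the limit equals $K-1$.

Table 2 of TZGM has $K=3$ and nonzero signal. Its linearized and true self-influence quantiles have ratios $1.62$ and $1.79$, which agrees qualitatively with the proposition. The discrepancy comes from the choice of output, since linearizing the logits would be exact in this model.

## 4 Conclusion and future directions

For well-specified models, TRAK's linearization is asymptotically exact at the rates in (2), and these rates cannot be improved beyond logarithms. In general, its leading error is determined by the population matrix $R$. With ridge regularization, all three steps admit first-order formulas for arbitrary $d$. Networks of growing width, interpolating models and the regime $r\asymp n$ lie outside our analysis.

# Appendix

**Organization of the Appendix.** Section A.1 fixes notation, and Section A.2 proves the results of the main text. The lemmas used there are proved independently in Section A.3. Section A.4 checks the examples.

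## A Proofs

### A.1 Notations

Constants $c,C>0$ may change from line to line. A subscript $j$ refers to $z_j$. Set
$$\hat\delta=\hat\beta-\beta^\circ,\quad\Delta_i=\hat\beta_{/i}-\hat\beta,\quad\hat R_i=\frac1n\sum_{j\ne i}R_j(\hat\beta),\quad\hat H_i=\hat J_i+\hat R_i .$$
Under Assumption 2.1, $\beta^\circ$ means $\beta^*$. We use the following elementary fact twice.

**(F)** Let $Q$ be convex and $C^2$ on $\mathbb R^d$. Suppose that $\nabla^2Q\succeq\mu I$ on the ball of radius $t$ around $v_0$, and that $\|\nabla Q(v_0)\|<\mu t$. Then $Q$ has a unique minimizer, within $\|\nabla Q(v_0)\|/\mu$ of $v_0$.

Indeed, on that ball $(v-v_0)^\top\nabla Q(v)\ge\mu\|v-v_0\|^2-\|\nabla Q(v_0)\|\,\|v-v_0\|$, which is positive on the boundary.

### A.2 Proofs of theorems

#### A.2.1 Proofs of Propositions 2.6, 2.11, 2.12 and Theorem 2.8(a)

Let $v_1,\dots,v_n$ be functions of $(\mathcal D,S)$. Apply Lemma A.1(a) with $U=S$ if $z=z_i$, and with $U=Sv_i$ if $z=z_{\rm new}$. This gives $|Sv_i|_z\lesssim\sigma_S\|v_i\|$. Lemma A.2 gives $|\hat\delta|_z\lesssim\rho$. By (A2),
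$$|g_z^\top Sv_i|+|g_z^{\circ\top}Sv_i|\lesssim\sigma_S\|v_i\|,\qquad|(g_z-g_z^\circ)^\top Sv_i|\lesssim\rho\sigma_S\|v_i\|.\tag{3}$$
We also have $|\dot\ell_i-s_i|\le AV_i|\hat\delta|_i\lesssim\rho$. Taking $z=z_i$ in (3) therefore yields
$$\|S^\top\dot\ell_ig_i\|\lesssim(\operatorname{tr}\Gamma_S)^{1/2},\qquad\|S^\top(\dot\ell_ig_i-s_ig_i^\circ)\|\lesssim\rho(\operatorname{tr}\Gamma_S)^{1/2}.\tag{4}$$

By Lemma A.2 and $J\succeq I/A$, the matrices $(S^\top\hat J_iS)^{-1}$ and $(S^\top JS)^{-1}$ are bounded and differ by $\tilde O(\rho)$. In the definition of $\mathcal I^{\rm TRAK}$, replace in turn $g_z$, the inverse and $\dot\ell_ig_i$ by their population versions. By (3) and (4), each replacement costs $\tilde O(\rho\tau_S)$, and the result is $\tilde O(\tau_S)$. This proves Proposition 2.12. The same argument works with $(\hat H_i,H)$ in place of $(\hat J_i,J)$.

Now take $S=I$, so that $\sigma_I\sqrt r/n\le\tau$. Lemma A.3 and (3) give Proposition 2.11. They also give
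$$\mathcal I^{\rm True}(z_i,z)=\frac{\dot\ell_i}{n}g_z^\top\hat H_i^{-1}g_i+\tilde O(\eta\tau)+e_{i,z},\tag{5}$$
where $e_{i,z}=f(z,\hat\beta_{/i})-f(z,\hat\beta)-g_z^\top\Delta_i$. By (A2),
$$|e_{i,z}|\le A|\Delta_i|_z^2\lesssim\tau^2\le\rho^2\tau .$$
Passing to population quantities in (5) proves Proposition 2.6. Subtracting it from the expansion of $\mathcal I^{\rm Linear}$ proves the first equality in Theorem 2.8(a). The second follows from $J^{-1}-H^{-1}=J^{-1}RH^{-1}$ and (3). ∎

#### A.2.2 Proof of Theorem 2.7

Use $\beta/\sqrt B$ as the parameter, which changes no influence. On the triangles we now have $\|\nabla f\|\lesssim\sqrt B$, $\|\nabla^2f\|\le C$ and $\nabla^2\mathcal L\succeq cI$. The matrix $\frac1n\sum_jg_jg_j^\top$ has spectrum in $[c,C]$, and $\nabla f(x,\beta^*)$ has bounded sub-Gaussian norm.

In this proof put $\rho=\sqrt{d/n}$ and $\theta=\sqrt B/n$, so that $\theta\le n^{-1/2}\le\rho$. Taking a trace gives $cd\le\frac1n\sum_j\|g_j\|^2\lesssim B$. Hence $\rho\lesssim n^{-\epsilon/2}$.

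**Step 1: Stability.** By (S1), $\mathbb E\|\nabla\mathcal L(\beta^*)\|^2\le CPd/n$. Also, $\nabla\mathcal L(\hat\beta_{/i})$ is the gradient of the $i$th summand, whose norm is $\tilde O(\theta)$. Strong convexity along the sides of $\mathcal T_i$ gives
$$\|\hat\delta\|\lesssim\rho,\qquad\|\Delta_i\|\lesssim\theta .$$

**Step 2: Cancellation.** Put $D_{ij}=\nabla f(x_j,\hat\beta_{/i})-g_j$, so that $\|D_{ij}\|\le C\|\Delta_i\|\lesssim\theta$. We claim that
$$\Big\|\frac1n\sum_{j\ne i}s_jD_{ij}\Big\|\lesssim\rho\theta .\tag{6}$$
The term $j=i$ is $\tilde O(\theta/n)$, so we may include it.

Since $\max_j|s_j|\le P$ with probability tending to one, $\mathbb P(|s|>P)=o(1/n)$. Define
$$\mu_j=\mathbb E[s_j1_{|s_j|\le P}\mid x_j],\qquad\tilde s_j=s_j1_{|s_j|\le P}-\mu_j .$$
Then (S1) and Cauchy–Schwarz give $\mathbb E|\mu_j|\le\sqrt{P/n}$ for large $n$. Replacing $s_j$ by $\tilde s_j$ in (6) thus costs $\tilde O(\theta/\sqrt n)$.

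Let $\mathcal N$ be an $n^{-C'}$-net of the unit ball around $\beta^*$, with $\log|\mathcal N|=O(d\log n)$. Condition on $x_1,\dots,x_n$. For $\beta,\beta'\in\mathcal N$, the vectors $D_j=\nabla f(x_j,\beta')-\nabla f(x_j,\beta)$ are now deterministic. The variables $\tilde s_j$ are independent, centered and bounded by $2P$. Hence $\|\frac1n\sum_j\tilde s_jD_j\|$ has mean at most $2P\max_j\|D_j\|/\sqrt n$. The bounded differences inequality and a union bound give, for all pairs in $\mathcal N$ simultaneously,
$$\Big\|\frac1n\sum_j\tilde s_jD_j\Big\|\lesssim\rho\max_j\|D_j\| .$$
Round $\hat\beta$ and $\hat\beta_{/i}$ to $\mathcal N$. For large $C'$, (S4) shows that this changes each $D_{ij}$ by at most $n^{-2}\le\rho\theta$. This proves (6).

**Step 3: The true displacement nearly minimizes $Q_i$.** Put $t_{ij}=f(x_j,\hat\beta_{/i})$. Subtracting the equation $\nabla\mathcal L_{/i}(\hat\beta_{/i})=0$ gives
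$$\begin{aligned}\nabla Q_i(\Delta_i)={}&\frac1n\sum_{j\ne i}\big[\dot\ell(y_j,\hat f_j+g_j^\top\Delta_i)-\dot\ell(y_j,t_{ij})\big]g_j\\&-\frac1n\sum_{j\ne i}\big[\dot\ell(y_j,t_{ij})-s_j\big]D_{ij}-\frac1n\sum_{j\ne i}s_jD_{ij}.\end{aligned}$$
Both $t_{ij}$ and $\hat f_j+g_j^\top\Delta_i$ are within $\tilde O(B/n)$ of $\hat f_j$. They therefore lie in the interval of (S3), on which $\dot\ell(y_j,\cdot)$ is $P$-Lipschitz.

Each bracket in the first sum is $\tilde O(\theta^2)$ by Taylor's theorem. Since $\frac1n\sum_jg_jg_j^\top\preceq CI$, the first term is $\tilde O(\theta^2)$. For the second term,
$$|t_{ij}-f(x_j,\beta^*)|\le|g_j^\top(\hat\delta+\Delta_i)|+C\|\hat\delta\|^2+C\|\Delta_i\|^2 .$$
The average of the right side over $j$ is $\tilde O(\rho)$, so the second term is $\tilde O(\rho\theta)$. With (6), we obtain $\|\nabla Q_i(\Delta_i)\|\lesssim\rho\theta$.

**Step 4: From parameters to influence.** If $\|v-\Delta_i\|\le n^{\epsilon/2}\theta$, then $|g_j^\top v|\lesssim n^{-\epsilon/2}$. On this ball, (S3) and $\|g_i\|^2/n\lesssim n^{-\epsilon}$ give
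$$\nabla^2Q_i(v)\succeq\frac1{nP}\sum_{j\ne i}g_jg_j^\top\succeq\frac c{2P}I .$$
By (F), $\|\breve\Delta_i-\Delta_i\|\lesssim\rho\theta$. Taylor's theorem gives
$$\mathcal E(z_i,z)=g_z^\top(\breve\Delta_i-\Delta_i)+\tilde O(\theta^2).$$

For $z=z_i$, use $\|g_i\|\lesssim\sqrt B$ to get $\tilde O(\rho B/n)$. For $z=z_{\rm new}$, the vector $\nabla f(x_{\rm new},\beta^*)$ is sub-Gaussian and independent of $\mathcal D$, and it is within $C\|\hat\delta\|=o_p(1)$ of $g_z$. A union bound over $i$ gives $\tilde O(\rho\theta)$. ∎

#### A.2.3 Proof of Theorem 2.8(b)

**Step 1: Reduction to $\hat R_i$.** Well-specification gives $R=0$. Hence $H=J$ and, by Lemma A.2, $\|\hat R_i\|\lesssim\rho$. By (5) and Proposition 2.11,
$$\mathcal E(z_i,z)=\frac{\dot\ell_i}ng_z^\top\hat J_i^{-1}\hat R_i\hat H_i^{-1}g_i+\tilde O(\rho^2\tau)=\frac{s_i}nu_z^\top\hat R_iu_i+\tilde O(\rho^2\tau).\tag{7}$$
In the second equality, each replacement gains one factor $\rho$ from (3), (4) or Lemma A.2, and another from $\hat R_i$.

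**Step 2: Expansion of $\hat R_iu_i$.** The vector $u_i$ depends only on $z_i$. Lemma A.1(a) gives $\|u_i\|\lesssim\sqrt r$ and $\max_{j\ne i}|u_i|_j\lesssim\sqrt r$. For $j\ne i$, define a matrix $T_{ij}$ by
$$v^\top T_{ij}w=\ddot\ell\,(g_j^{\circ\top}w)(u_i^\top\nabla^2f\,v)+s_j\nabla^3f[u_i,v,w],$$
with derivatives evaluated at $(z_j,\beta^\circ)$. This is the derivative of $v^\top R_j(\beta)u_i$ at $\beta^\circ$ in direction $w$. Taylor's theorem gives
$$\hat R_iu_i=\frac1n\sum_{j\ne i}R_j(\beta^\circ)u_i+\frac1n\sum_{j\ne i}T_{ij}\hat\delta+w_i .$$
Uniformly over unit vectors $v$, the remainder satisfies
$$|v^\top w_i|\le\frac Cn\sum_{j\ne i}V_j|u_i|_j|\hat\delta|_j^2|v|_j\lesssim\sqrt r\rho^2\Big(\frac1n\sum_j|v|_j^2\Big)^{1/2}\lesssim\sqrt r\rho^2 .$$
Here we used Lemma A.2, and Lemma A.1(b) with all weights equal to one.

Conditionally on $z_i$, the matrices $T_{ij}$ are i.i.d. and satisfy $|v^\top T_{ij}w|\le CV_j|u_i|_j|v|_j|w|_j$. Since $\mathbb E[s\mid x]=0$, their mean is the bilinear form $(v,w)\mapsto\chi(u_i,v)^\top w$. Apply Lemma A.1(c) to $T_{ij}/\|u_i\|$, the case $u_i=0$ being trivial, and take a union bound over $i$. This shows that $\frac1n\sum_{j\ne i}T_{ij}$ is within $\tilde O(\sqrt r\rho)$ of that mean.

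Next, integrate the Hessian between $\beta^\circ$ and $\hat\beta$ and use (10) below. We get
$$\hat\delta=-\frac1nJ^{-1}\sum_{j\ne i}s_jg_j^\circ+\tilde O(\rho^2).$$
The omitted term $j=i$ is $\tilde O(\sqrt r/n)$, which is absorbed in the error. Hölder's inequality gives $\|\chi(u,v)\|\le C\|u\|\|v\|$. Combining these estimates, for every $v$,
$$v^\top\hat R_iu_i=\frac1n\sum_{j\ne i}s_j\mathrm{II}_{z_j}(u_i,v)+v^\top w_i',\qquad\|w_i'\|\lesssim\sqrt r\rho^2,$$
where $w_i'$ is a function of $\mathcal D$. Put $v=u_z$. By (3), $|u_z^\top w_i'|/n\lesssim\rho^2\tau$. Substitution in (7) proves (1).

**Step 3: Size of the leading term.** Define $F_i(u,v)=n^{-1/2}\sum_{j\ne i}s_j\mathrm{II}_{z_j}(u,v)$. For deterministic unit vectors $u,v$, the summands are i.i.d. and centered, with $L^q$ norms at most $(Cq)^C$. The Marcinkiewicz–Zygmund inequality gives
$$\|F_i(u,v)\|_{L^q}\le(Cq)^{C+1}\|u\|\|v\|\qquad(q\ge2).\tag{8}$$
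Condition on $z_i$ and $z$, and take $q=3\log n$. Markov's inequality and a union bound give $|F_i(u_i,u_z)|\lesssim\|u_i\|\|u_z\|\lesssim r$.

The first term of (1) is therefore $\tilde O(r/n^{3/2})$. Finally, $\rho^2\tau$ equals $r^2/n^2$ in the correlated case and $\rho r/n^{3/2}$ in the independent case. This proves (2). ∎

#### A.2.4 Proof of Theorem 2.9

**Part (a).** After a rotation, write the whitened input as $(x^\parallel,x^\perp)\in\mathbb R^h\times\mathbb R^{p-h}$, with $\omega=\Psi^{1/2}x^\parallel$. The pair $(y,\omega)$ has a fixed law and is independent of $x^\perp$. Accordingly,
$$g^\circ=(g^\parallel,\alpha x^{\perp\top}),\quad J=J^\parallel\oplus(J_0\otimes I),\quad u_z=\big((J^\parallel)^{-1}g^\parallel,\;a\,x^{\perp\top}\big).\tag{9}$$
Here $g^\parallel$ is a fixed function of $x^\parallel$ with at most linear growth.

Let $a,a'$ be the values of $a$ at $z_1,z_{\rm new}$. Let $e,e'$ be the Gram–Schmidt orthonormalization of $x_1^\perp,x_{\rm new}^\perp$. As $p\to\infty$, the vectors $u_1/\sqrt p-ae^\top$ and $u_{z_{\rm new}}/\sqrt p-a'e'^\top$ tend to zero in norm, in probability. By (1), bilinearity and (8),
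$$\frac{n^{3/2}}p\mathcal E(z_1,z_{\rm new})=s_1F_1(ae^\top,a'e'^\top)+o_p(1).$$

Given $z_1$ and $z_{\rm new}$, a fresh sample satisfies
$$\nabla^2f[ae^\top,a'e'^\top]=(e^\top x^\perp)(e'^\top x^\perp)\sum_la_la_l'\gamma_l .$$
Since $e\perp e'$, the product $(e^\top x^\perp)(e'^\top x^\perp)$ is orthogonal to every affine function of $x^\perp$. Hence $\chi(ae^\top,a'e'^\top)=0$, and
$$F_1(ae^\top,a'e'^\top)=\sum_la_la_l'Z_{n,l},\qquad Z_n=\frac1{\sqrt n}\sum_{j\ge2}s_j\gamma(\omega_j)(e^\top x_j^\perp)(e'^\top x_j^\perp).$$
The conditional law of these i.i.d. summands depends on neither $n$ nor $(z_1,z_{\rm new})$. The central limit theorem gives the stated limit.

The functions $\gamma_l$ are linearly independent and $s\ne0$ almost surely, so $Z$ is nondegenerate. The functions $\alpha_l$ are also linearly independent. Each $a_l$ is therefore a nonzero analytic function of $\omega$, and vanishes with probability zero. Hence the limit is almost surely nonzero.

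**Part (b).** Here $s_j=\pm\frac12$ is symmetric and independent of $x_j$. Also $g_j^\circ=x_j$, $J=H=I/4$, and $\hat R_1=\mu I$ with $\mu=\frac1n\sum_{j\ge2}\dot\ell_j$. Proposition 2.6 gives
$$\mathcal I^{\rm True}(z_1,z_1)=4s_1\frac dn(1+o_p(1)).$$
In (5), $e_{1,z_1}=\frac12\|\Delta_1\|^2\lesssim\eta\tau$. Thus $\mathcal E(z_1,z_1)=\frac{\mu}{n}\dot\ell_1g_1^\top\hat J_1^{-1}\hat H_1^{-1}g_1+\tilde O(\eta\tau)$, and
$$\frac{\mathcal E(z_1,z_1)}{\mathcal I^{\rm True}(z_1,z_1)}=4\mu(1+o_p(1))+\tilde O(\eta).$$
By (A4), $\tilde O(\eta)=o_p(n^{-1/2}+d/n)$.

It remains to compute $\mu$. We have $\dot\ell_j=s_j+\hat f_j/4+O(|\hat f_j|^3)$, and $|\hat f_j|\lesssim\rho$ by Lemma A.2. With bars denoting sample means,
$$4\mu=4\bar s+\bar x^\top\hat\delta+\tfrac12\|\hat\delta\|^2+\tilde O(\rho^3)+O(1/n).$$
As in Section A.2.3, $\hat\delta=-\xi+\tilde O(\rho^2)$, where $\xi=\frac4n\sum_js_jx_j\sim N(0,4I/n)$. Hence $\frac12\|\hat\delta\|^2=(2+o_p(1))d/n$. Moreover, $\|\bar x\|=O_p(\rho)$ and
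$$\mathbb E(\bar x^\top\xi)^2=\frac4n\mathbb E(\bar x^\top x_1)^2\le\frac{Cd}{n^2}.$$
So $\bar x^\top\hat\delta=o_p(d/n)$. Taking $\zeta_n=2\sqrt n\,\bar s$ completes the proof. ∎

#### A.2.5 Proof of Corollary 2.10

Put $N=\log n$ and $T_i=s_ig_{\rm new}^{\circ\top}J^{-1}g_i^\circ/\sqrt p$. By Section A.2.1, there is $\varepsilon=\rho N^C$ such that, with probability tending to one, all three scores multiplied by $n/\sqrt p$ are within $\varepsilon/3$ of $T_i$. It suffices to show that the top $m$ gaps between the ordered $T_i$ exceed $\varepsilon$.

Let $\mathcal F$ be generated by $z_{\rm new}$ and all pairs $(y_j,\omega_j)$. By (9), $T_i=\mu_i+c_i\xi_i$, where the $\xi_i$ are i.i.d. standard normal given $\mathcal F$. The coefficients are $\mathcal F$-measurable and satisfy
$$|\mu_i|\lesssim p^{-1/2},\qquad c_i=|s_i\,\alpha(\omega_{\rm new})^\top J_0^{-1}\alpha(\omega_i)|\,\frac{\|x_{\rm new}^\perp\|}{\sqrt p}.$$
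By analyticity, $c_1$ is almost surely positive and converges in law to an almost surely positive variable. Hence $\mathbb P(T_1>1/N\mid z_{\rm new})\to\frac12$ in probability.

Given $z_{\rm new}$, the $T_i$ are i.i.d. So with probability tending to one, at least $n/4$ of them exceed $1/N$, all $|\mu_i|\le1/(2N)$, and all $|\xi_i|\le N$. On this event, each of the top $m$ indices has $c_i\ge1/(2N^2)$.

Fix $q\le m$, and let $Y_i$ be the $q$th largest of $\{T_j:j\ne i\}$. The standard normal density $\phi$ and tail $\bar\Phi$ satisfy $\phi(t)\le(1+|t|)\bar\Phi(t)$. Conditioning on $\mathcal F$ and $Y_i$ therefore gives
$$\mathbb P\Big(Y_i\le T_i\le Y_i+\varepsilon,\ |\xi_i|\le N,\ c_i\ge\frac1{2N^2}\Big)\le4N^3\varepsilon\,\mathbb P(T_i\ge Y_i).$$
If the $q$th gap is at most $\varepsilon$, the index of rank $q$ satisfies $Y_i\le T_i\le Y_i+\varepsilon$. Also, $\sum_i\mathbb P(T_i\ge Y_i)=q$. The probability of any small gap is thus at most $4N^3\varepsilon m^2+o(1)$, which tends to zero for large $C_1$. ∎

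#### A.2.6 Proof of Proposition 3.1

The gradient of $f$ with respect to the logits is $\alpha\ne0$. Also, $s=-(1-\pi_y)\ne0$ and $\ddot\ell=\pi_y(1-\pi_y)$. The block decomposition in (9) holds for both $J$ and $H$, with large blocks $J_0\otimes I$ and $H_0\otimes I$. Section A.4 shows that $J_0\succ0$. Thus
$$g^{\circ\top}J^{-1}g^\circ=\|x^\perp\|^2\alpha^\top J_0^{-1}\alpha+O_p(1),$$
and likewise for $H$. Proposition 2.6 and Theorem 2.8(a) give the limit.

The Hessian of $f$ with respect to the logits is $-C_y$, where $C_y$ is the covariance of the class indicator under $\pi$ conditioned to avoid class $y$. Hence $H_0-J_0=\mathbb E[(1-\pi_y)C_y]$. A null vector of this matrix, extended by a final zero, is constant on every set of $K-1$ classes. For $K\ge3$ it must vanish, so $H_0\succ J_0$.

Finally, $J_0=\mathbb E\big[\frac{\pi_y}{1-\pi_y}(e_y-\pi)(e_y-\pi)^\top\big]$. This equals $H_0/(K-1)$ when $\pi$ is uniform. ∎

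### A.3 Technical lemmas

Assumption 2.2 holds throughout this section. The Gaussian averaging in Lemma A.1(b) is a variant of the variational method used by Zhivotovskiy (2024). Lemma A.2 follows the localization strategy of Mei, Bai and Montanari (2018) and the leave-one-out decoupling of El Karoui (2018).

**Lemma A.1 (Concentration).**

(a) If a matrix $U$ is independent of $z$, then $\operatorname{tr}(U^\top M_zU)\le C\log n\cdot\operatorname{tr}(U^\top\Gamma U)$ with probability at least $1-n^{-10}$. Moreover, $\|M_j\|\lesssim r$ and $V_j\lesssim1$.

(b) Simultaneously for all $w\in[0,\infty)^n$,
$$\Big\|\frac1n\sum_jw_jM_j\Big\|\lesssim\frac{\|w\|_1}n+\rho^2\|w\|_\infty .$$

(c) Suppose that $|u^\top T_zv|\le W_z|u|_z|v|_z$ for all $u,v$, where $\|W_z\|_{L^q}\le(Cq)^C$. Then $\|\frac1n\sum_jT_j-\mathbb ET_z\|\le(\log n)^{C'}\rho$ with probability $1-O(n^{-2})$. The same holds with one specified summand omitted.

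*Proof.* (a) Assumption (A2) gives $\big\||u|_z^2\big\|_{L^q}\le2Aq\,u^\top\Gamma u$ for integers $q\ge1$. Sum over the columns of $U$, and apply Markov's inequality with $q=\lceil10\log n\rceil$. Taking $U=I$ bounds $M_j$, and (A3) bounds $V_j$.

(b) Fix a nonempty $E\subset[n]$ and put $M=\sum_{j\in E}M_j$. Let $\xi\sim N(0,I/(8r))$ be independent of the data. By (A2),
$$\mathbb E\big[e^{\xi^\top M\xi/A}\,1\{\xi^\top\Gamma\xi\le1\}\big]\le2^{|E|}.$$
Given $M$, write $\xi=\xi_1e+\xi_\perp$, where $e$ is a top unit eigenvector of $M$. The event $\xi_1\in[\frac14,\frac12]$ has probability at least $\frac14\exp(-r)$. Independently, $\xi_\perp^\top\Gamma\xi_\perp\le\frac14$ has probability at least $\frac12$. On both events, $\xi^\top\Gamma\xi\le1$ and $\xi^\top M\xi\ge\|M\|/16$. Hence
$$\mathbb E\exp\big(\|M\|/(16A)\big)\le2^{|E|+3}\exp(r).$$
Apply Markov's inequality at level $n^{-3|E|}$ and take a union bound over $E$. With probability $1-O(n^{-2})$, every $E$ satisfies $\|M\|\le C(|E|\log n+r)$. The claim follows from
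$$\sum_jw_jM_j=\int_0^{\|w\|_\infty}\sum_{j:\,w_j>t}M_j\,dt .$$

(c) We use the following case of Theorem 7.3.1 of Tropp (2015). Let $Y_j$ be independent centered square matrices with $\|Y_j\|\le L$. Suppose that $\sum\mathbb EY_jY_j^\top\preceq U$ and $\sum\mathbb EY_j^\top Y_j\preceq U$. Then, for $t\ge\|U\|^{1/2}+L/3$,
$$\mathbb P\Big(\Big\|\sum_jY_j\Big\|\ge t\Big)\le\frac{8\operatorname{tr}U}{\|U\|}\exp\Big(\frac{-t^2/2}{\|U\|+Lt/3}\Big).$$

For a large power $P$ of $\log n$, set $T_z$ to zero unless $W_z\le P$ and $\|M_z\|\le Pr$. The excluded event has probability at most $2n^{-10}$. By Hölder's inequality, the mean changes by $O(n^{-5})$ in operator norm.

Both $T_z^\top T_z$ and $T_zT_z^\top$ are at most $W_z^2\|M_z\|M_z$, and $\mathbb EM_z\preceq2A\Gamma$. For the centered truncated matrices we may therefore take
$$L=2P^2r,\qquad U=2AnP^3r(\Gamma+e_1e_1^\top).$$
Then $\operatorname{tr}U/\|U\|\le2r\le2n$, and the deviation is at most a power of $\log n$ times $\sqrt{nr}+r$. Divide by $n$. Since $\|\mathbb ET_z\|\le C$, the same proof works with $n-1$ summands. ∎

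**Lemma A.2 (Localization).** We have $H\succeq2I/A$. With probability tending to one, $\hat\beta$ and all $\hat\beta_{/i}$ are unique and interior to $\Theta$. For $i\in[n]$ and $j\in[n]\cup\{{\rm new}\}$,
$$\|\hat\delta\|\lesssim\rho,\quad\|\Delta_i\|\lesssim\frac{\sqrt r}n,\quad|\hat\delta|_j\lesssim\rho,\quad\|\hat J_i-J\|+\|\hat R_i-R\|\lesssim\rho .$$

*Proof.* The bound on $H$ follows from the growth condition in (A1).

**Step 1: Continuity of the Hessian.** Let $T_z$ be either $J_z$ or $R_z$. By (A2) and (A3),
$$|u^\top(T_j(\beta)-T_j(\beta'))u|\le CV_j\min(1,|\beta-\beta'|_j)\,|u|_j^2 .$$
Lemma A.1(b) with unit weights gives $\frac1n\sum_j|v|_j\lesssim\|v\|$ for all $v$. Apply it again with $w_j=\min(1,|\beta-\beta'|_j)$. Together with Lemma A.1(c) at $\beta^\circ$, this yields
$$\Big\|\frac1n\sum_jT_j(\beta)-\mathbb ET_z(\beta^\circ)\Big\|\lesssim\|\beta-\beta^\circ\|+\rho,\tag{10}$$
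$$\Big\|\frac1n\sum_j\big(T_j(\beta)-T_j(\beta')\big)\Big\|\lesssim(1+\rho^2\sqrt r)\|\beta-\beta'\|,\tag{11}$$
uniformly on $\Theta$. For (10) we used $\|w\|_\infty\le1$, and for (11) we used $\|w\|_\infty\lesssim\sqrt r\|\beta-\beta'\|$. Both bounds hold with any one index omitted. In (11), set its weight to zero. In (10), a single summand is $\tilde O(r/n)$.

**Step 2: Consistency.** Let $G=\mathbb E\mathcal L-\mathcal L$ and $Z=\sup_\Theta\{G(\beta)-G(\beta^\circ)\}$. The increments of the $j$th loss are at most $AV_j|\beta-\beta'|_j$. Gaussian symmetrization and the Sudakov–Fernique inequality give
$$\mathbb EZ\le\frac Cn\mathbb E\Big\|\sum_jV_jM_j^{1/2}\xi_j\Big\|\le C\rho,$$
where the $\xi_j$ are independent standard Gaussian vectors. Deleting one sample changes the increments of $\mathcal L$ on $\Theta$ by $\tilde O(\sqrt r/n)$. By (A1), every minimizer of $\mathcal L$ or $\mathcal L_{/i}$ is within $\tilde O(\sqrt\rho)$ of $\beta^\circ$.

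**Step 3: Rates.** For large $C_0$, these minimizers lie in the ball of radius $\rho^{1/3}$ around $\beta^\circ$, which is interior to $\Theta$. By (10), $\mathcal L$ and all $\mathcal L_{/i}$ have Hessian at least $I/A$ on this ball. This gives uniqueness.

We have $\mathbb E\|\nabla\mathcal L(\beta^\circ)\|^2\le C\rho^2$ and $\nabla\mathcal L_{/i}(\hat\beta)=-\dot\ell_ig_i/n$. Strong convexity then gives the bounds on $\|\hat\delta\|$ and $\|\Delta_i\|$. The matrix bounds follow from (10).

Finally, $\hat\beta_{/j}$ is independent of $z_j$, so Lemma A.1(a) gives
$$|\hat\delta|_j\le|\hat\beta_{/j}-\beta^\circ|_j+\|M_j\|^{1/2}\|\Delta_j\|\lesssim\rho+\rho^2 .$$
For $j={\rm new}$, apply Lemma A.1(a) directly to $\hat\delta$. ∎

**Lemma A.3 (One Newton step).** With probability tending to one, every $Q_i$ has a unique minimizer, and
$$\Big\|\Delta_i-\frac{\dot\ell_i}n\hat H_i^{-1}g_i\Big\|+\Big\|\breve\Delta_i-\frac{\dot\ell_i}n\hat J_i^{-1}g_i\Big\|\lesssim\eta\frac{\sqrt r}n .$$

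*Proof.* The first-order conditions give
$$\Big(\int_0^1\nabla^2\mathcal L_{/i}(\hat\beta+t\Delta_i)\,dt\Big)\Delta_i=\frac{\dot\ell_ig_i}n .$$
By (11), the integral differs from $\hat H_i$ by $\tilde O\big((1+\rho^2\sqrt r)\sqrt r/n\big)=\tilde O(\eta)$. Since $\hat H_i^{-1}$ is bounded, the first estimate follows.

Next, $\nabla Q_i(0)=-\dot\ell_ig_i/n$ and $\nabla^2Q_i(0)=\hat J_i\succeq I/(2A)$. Consider the ball around $0$ of radius $8A\|\nabla Q_i(0)\|+1/n$, which is $\tilde O(\sqrt r/n)$. On it, $|g_j^\top v|\lesssim\rho^2$, so (A3) applies. Lemma A.1(b) with $w_j=|v|_j$ gives $\|\nabla^2Q_i(v)-\hat J_i\|\lesssim\eta$.

By (F) with $\mu=1/(4A)$, the minimizer $\breve\Delta_i$ is unique and lies in this ball. The same integral identity, applied to $Q_i$, proves the second estimate. ∎

### A.4 Confirming our assumptions

We first reduce (A1) to a condition at the true parameter. Suppose that (A2) and (A3) hold on the unit ball around $\beta^*$. By Hölder's inequality, $\mathbb EJ_z(\beta)$ and $\mathbb ER_z(\beta)$ are $C$-Lipschitz there in operator norm. Suppose also that
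$$\mathbb EJ_z(\beta^*)+\Lambda\succeq cI,\qquad\mathbb ER_z(\beta^*)\succeq0,\qquad\|\nabla\mathbb E\mathcal L(\beta^*)\|\le b .\tag{12}$$
On a ball $\Theta$ of small constant radius, the population Hessian and Gauss–Newton matrices are then at least $cI/2$. The minimizer $\beta^\circ$ is within $2b/c$ of $\beta^*$. For small $b$, (A1) follows.

**Example 2.3.** In the stated coordinates, the input is $\tilde x\sim N(0,\Gamma_0)$ with $\Gamma_0=\Sigma(\Sigma+\lambda I)^{-1}$. For a direction $(U,w)$, take $|(U,w)|_z^2=\|U\tilde x\|^2+\|w\|^2$. Then
$$\Gamma=(I_h\otimes\Gamma_0)\oplus I_h,\qquad\Lambda=\big(I_h\otimes(I-\Gamma_0)\big)\oplus\lambda I_h .$$
The function $\tanh$ and its derivatives are bounded. This gives (A2), and (A3) with $V_z=C(1+|y|)$. Also $\mathbb ER_z(\beta^*)=0$. Since $\Lambda\preceq I$, we have $\|\nabla\mathbb E\mathcal L(\beta^*)\|=\|\Lambda\beta^*\|\le b$.

For the first condition in (12), write $U\tilde x=D\omega+\xi$, where $\xi$ is centered Gaussian and independent of $\omega$. Then
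$$\mathbb E(\nabla f[(U,w)])^2=\mathbb E\big(w^\top\tanh\omega+\alpha^\top D\omega\big)^2+\operatorname{tr}\big(\mathbb E[\alpha\alpha^\top]\,\mathbb E[\xi\xi^\top]\big).$$
The functions $\tanh'\omega_l$ are linearly independent, as one sees by sending all but one coordinate to infinity. The functions $\tanh\omega_l$ and $\omega_m\tanh'\omega_l$ are also linearly independent. To see this, divide a vanishing combination by $\omega_m$ and let $\omega_m\to\infty$, which removes the coefficients with $l\ne m$. Restricting to each coordinate axis and letting that coordinate tend to infinity then removes the coefficient of $\tanh\omega_l$, and hence the last one.

The displayed expression is therefore at least
$$c\big(\|w\|^2+\|D\|_F^2+\mathbb E\|\xi\|^2\big)\ge c'\big(\|w\|^2+\mathbb E\|U\tilde x\|^2\big).$$
Since $f$ is bounded, $\ddot\ell\ge c$. Thus $\mathbb EJ_z(\beta^*)\succeq c\Gamma$, and $\Gamma+\Lambda\succeq I$ proves (12). The Lipschitz bound gives $\|R\|\le Cb$.

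For the order of self-influence, note that $cI\preceq H\preceq CI$ and $\|g^\circ\|^2=\|\alpha^\circ\|^2\|\tilde x\|^2+O(1)$, where $\alpha^\circ$ is $\alpha$ evaluated at $\beta^\circ$. Both $\|\alpha^\circ\|$ and $|s|$ are bounded away from zero and infinity in probability. If $r\to\infty$, then $\|\tilde x\|^2/\operatorname{tr}\Gamma_0\to1$ in probability. Proposition 2.6 now gives $\mathcal I^{\rm True}(z_1,z_1)=\Theta_p(r/n)$.

**Example 2.4.** Take $|u|_z^2=(x^\top u)^2+\|u\|^2$, $\Gamma=I$ and $V_z=1$. Conditions (A2) and (A3) follow directly. Since $\mathbb EJ_z(\beta^*)=I/4$ and $\mathbb ER_z(\beta^*)=0$, (12) holds with $b=0$.

**Example 2.5.** For the whitened input $\tilde x$, take $|U|_z=\|U\tilde x\|$, $\Gamma=I$ and $V_z=1$. The first four derivatives of $f$ with respect to the logits are bounded, so (A2) and (A3) hold. We have $R_z\succeq0$, because $f$ is concave and $\dot\ell<0$. The population gradient vanishes at $\beta^*$.

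The matrix $\mathbb E[\ddot\ell\,\alpha\alpha^\top\mid x]$ is a continuous function of $\omega=W^*x$. It is positive definite because the vectors $e_y-\pi$ span $\mathbb R^{K-1}$. For a large constant $C$, Cauchy–Schwarz gives
$$\mathbb E\big[\ddot\ell\,(\alpha^\top U\tilde x)^2\big]\ge c\,\mathbb E\big[\|U\tilde x\|^21\{\|\omega\|\le C\}\big]\ge\frac c2\|U\|_F^2 .$$
This proves (12) with $b=0$. The objective is convex in this example, so the interior minimizers of Lemma A.2 are also the unconstrained minimizers. ∎
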